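# The Price of Rotation Equivariant Proximal Operators under Anisotropic Degradation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotation equivariant proximal modules are used in deep unfolding because natural images have no preferred orientation. They are used even when the degradation has one. This study determines how much accuracy that choice can cost. We consider a linear degradation with Gaussian noise and run the unfolding iteration to its fixed point, with a module that is a convex proximal operator or any nonexpansive map. We then compare the best equivariant module with the best unconstrained one. For an invertible blur and the group of shifts and quarter turns, the worst ratio of their data-domain risks over all invariant priors lies between $(\kappa+1)/2$ and $8(\kappa+3)$. Here $\kappa$ is the largest factor by which a quarter turn changes the power transfer of the blur. We prove corresponding bounds for every injective degradation and every finite group. One of them does not depend on the number of orientations and is optimal up to a logarithm. The upper bounds hold for each prior, at every noise level and in every dimension. For super-resolution we also prove a lower bound on the mean squared image error. The loss falls to at most a factor of four if the module receives the degradation as an input and is equivariant in the image and the degradation jointly.

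## 1 Introduction

A deep unfolding network alternates a gradient step, which carries the degradation model, with a learned proximal module, which carries the image prior. This division suggests that the module should have the symmetries of the prior. Celledoni et al. [2] proved that an invariant regularizer has an equivariant proximal operator. Fu, Xie, Meng and Xu [1] built rotation equivariant proximal networks on this principle and improved several restoration methods with them.

After their Lemma 1, Fu et al. argue that the principle remains sound when the degradation breaks rotation symmetry, since the regularizer describes the clean image. Their super-resolution experiments use anisotropic blur, so the point matters. The lemma, however, starts from an invariant regularizer. It does not say that the best regularizer for a given degradation is invariant. This leads to the following question.

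*If the image distribution is exactly rotation invariant but the degradation is not, how much worse can the best equivariant proximal operator be than the best unconstrained one?*

Two familiar cases suggest that nothing is lost. For a Gaussian prior, the negative log-density is invariant and gives the posterior mean under every degradation. For denoising in white noise, averaging a module over the group cannot increase its risk. Neither argument extends to a general prior and an anisotropic operator, and we show that the conclusion fails.

The contributions are as follows.

1) For every injective degradation with anisotropy $\kappa$, we construct an invariant prior on which every equivariant nonexpansive module loses a factor of order $\kappa$ against a convex regularizer. We also show that no invariant prior forces a larger order of loss. The constants depend only on the number of distinct orientations of the degradation.

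2) We prove an upper bound that does not depend on the group size and is optimal up to a logarithm. It rests on a stability estimate: making a degradation less informative, by at most a factor $\beta$ in each direction, raises the best achievable normalized risk by at most a factor $O(1+\log\beta)$.

3) For blur followed by downsampling, we prove a lower bound on the mean squared image error. It also covers non-equivariant modules that are shared between two orientations of the kernel, as in blind restoration.

Section 2 reviews earlier work. Section 3 sets up the comparison and states the main theorem. Section 4 treats super-resolution, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2 Related Work

### 2.1 Convex Regularizers and Nonexpansive Modules

Nonexpansive modules are a standard way to make learned iterations converge [3]. How their optimal choice depends on the degradation is only partly understood. The optimal quadratic regularizer does not depend on the forward operator [4], whereas the regularizer that reproduces the posterior mean generally does [5]. The limits of convex penalties under random designs are studied in [6], [7].

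Our lower bounds use a known tension. A threshold must be high enough to suppress noise, and it then biases large signals. This is why wavelet thresholds are chosen band by band in colored noise [8]. Bellec [9] formalized the tension for convex penalties, and Zhang, Wainwright and Jordan [10] used it against coordinate-separable penalties. We assume neither separability nor the existence of a penalty.

For a fixed convex regularizer, the effect of a linear distortion is bounded by a squared condition number [11]. Lemma 2 below is of that type. Lemma 3 lets the regularizer adapt to the distortion and obtains a logarithm instead.

Optimal transport has been used to build denoisers whose output matches the clean distribution [12], [13]. We use transport to the noise distribution as an auxiliary construction.

### 2.2 Equivariance in Inverse Problems

Existing theory mostly concerns the benefit of equivariance or the accuracy with which it is implemented. Symmetrization reduces risk when the target map is equivariant [14], and it can stabilize plug-and-play iterations and reduce their bias [15], [16]. The main theorem of [1] bounds the equivariance error of a discretized network. Tan et al. [17] relate approximate data symmetry to the equivariance and risk of a restoration operator, in a model where the estimated kernel transforms together with the image. Nguyen et al. [18] derive the minimum mean squared error estimator under translation equivariance and locality constraints.

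To our knowledge, no earlier work bounds the worst-case loss caused by an equivariant proximal module when the prior is symmetric and the degradation is not.

## 3 The Price of an Equivariant Proximal Operator

### 3.1 General Framework

Let $X\in\mathbb R^n$ be a random image with finite second moment. Its law, the *prior*, is invariant under a finite group $G$ of orthogonal matrices. We observe

$$Y=AX+W,\qquad W\sim N(0,I),$$

where $W$ is independent of $X$ and the noise level has been absorbed into $A$. Write $M=A^TA$ and $|x|_M^2=x^TMx$. In this section $A$ is injective.

A *module* is a nonexpansive map $\mathcal P:\mathbb R^n\to\mathbb R^n$ together with a step size $0<\eta<2/\|A\|^2$. It is *equivariant* if $\mathcal P(gx)=g\mathcal P(x)$ for all $g\in G$. The unfolding iteration

$$x^{(k+1)}=\mathcal P\big(x^{(k)}+\eta A^T(y-Ax^{(k)})\big)\tag{1}$$

is a contraction, and we denote its fixed point by $\hat x(y)$. If $\mathcal P=\operatorname{prox}_{\eta R}$ for a closed proper convex function $R$, then $\hat x(y)$ minimizes $\frac12|Ax-y|^2+R(x)$. The *risk* of the module is

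$$\mathbb E\,|A(\hat x(Y)-X)|^2 .$$

We compare the infimum of the risk over four classes.

| | No symmetry constraint | Invariant or equivariant under $G$ |
|---|---|---|
| Convex regularizers | $\mathcal R_{\rm cvx}$ | $\mathcal R^G_{\rm cvx}$ |
| All modules | $\mathcal R_{\rm ne}$ | $\mathcal R^G_{\rm ne}$ |

In every class the choice may depend on both the prior and $A$. Clearly $\mathcal R_{\rm ne}\le\mathcal R_{\rm cvx}$. By [2], also $\mathcal R^G_{\rm ne}\le\mathcal R^G_{\rm cvx}$.

### 3.2 Anisotropy of the Degradation

The matrices $M_g=g^TMg$ are the *orientations* of the degradation. We use four numbers:

- $\tau$ is the number of distinct matrices $M_g$.
- $\kappa$ is the least number with $M_g\preceq\kappa M$ for all $g$.
- $\beta$ is the least number for which some $B$ commuting with $G$ satisfies $B\preceq M\preceq\beta B$.
- $\displaystyle\Lambda=\max_{|v|=1}\ \Big(\max_{g\in G}|Agv|^2\Big)\,\frac1{|G|}\sum_{g\in G}|Agv|^{-2}$.

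They satisfy

$$\kappa\le\beta\le\kappa^2,\qquad \Lambda\ge 1+\frac{\kappa-1}{\tau}.\tag{2}$$

The first inequality follows from $M_g\preceq\beta B\preceq\beta M$. For the second, take $B$ to be $\kappa^{-1}$ times the average of the $M_g$. For the third, choose $v$ with $\max_g|Agv|^2=\kappa|Av|^2$, and note that $M_g=M$ for a fraction $1/\tau$ of the group.

If the $M_g$ commute, then $\beta=\kappa$, since we may take $B$ to be their eigenvalue-wise minimum.

### 3.3 Construction of an Invariant Regularizer

The plan is to design a regularizer for an isotropic substitute $B$ and then use it with the true operator. An arbitrary good regularizer for $B$ need not tolerate this change of noise. We need one whose risk controls its expected Jacobian trace.

For any $M\succ0$, let $Y_M=X+N_M$, where $N_M\sim N(0,M^{-1})$ is independent of $X$. This is the law of the least squares estimate. Let $T_M=\nabla\phi_M$ be the gradient of a convex function that transports $Y_M$ to $N(0,M)$, normalized by $\phi_M(0)=0$. Define

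$$R_M(x)=\sup_{x'}\Big\{\phi_M(x')-\tfrac12|x-x'|_M^2\Big\}.$$

Let $r(M)$ be the risk of $R_M$ when $A^TA=M$, and let $\mathcal I(M)$ be the mutual information between $X$ and $Y_M$, in nats.

The first lemma is a tool assembled from classical results, and we do not claim it as a contribution.

**Lemma 1.**

(a) *The map $T_M$ is smooth, with $0\prec\nabla T_M\preceq M$. The function $R_M$ is closed, proper and convex, and its estimate is $Y_M-M^{-1}T_M(Y_M)$. Moreover, $R_{gMg^T}(gx)=R_M(x)$ for $g\in G$.*

(b) *With $J=M^{-1}\nabla T_M(Y_M)$,*
$$r(M)=2\,\mathbb E\operatorname{tr}(I-J),\qquad \mathcal I(M)=-\mathbb E\log\det J,\qquad r(M)\le2\,\mathcal I(M).$$

(c) *For every Lipschitz monotone map $V$, we have $r(M)\le4\,\mathbb E|V(M^{1/2}X+W)-W|^2$. In particular, $r(M)\le4\mathcal R_{\rm ne}$.*

By (a), $R_B$ is invariant whenever $B$ commutes with $G$. The next lemma measures the cost of using it with the wrong operator.

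**Lemma 2.** *Let $\alpha,c>0$ and $\alpha B\preceq M\preceq c^2B$. When $A^TA=M$, the risk of the regularizer $cR_B$ is at most*

$$\max_{\alpha\le\mu\le c^2}\Big(\mu+c+\frac{c^2}{\mu}\Big)\,r(B).$$

It remains to compare $r(B)$ with $r(M)$. A second application of Lemma 2 would give a final bound of order $\beta^2$. The following estimate avoids this loss.

**Lemma 3.** *If $B\preceq M\preceq\beta B$, then $r(B)\le(9+2\log\beta)\,r(M)$.*

### 3.4 Theoretical Analysis of the Price

**Theorem 1.** *Let $A$ be injective and let $G$ be a finite orthogonal group.*

(a) *For every invariant prior with finite second moment,*

$$\mathcal R^G_{\rm cvx}\ \le\ \min\Big\{4\tau\big((\tau-1)\kappa+3\big),\ \ 12\beta\,(9+2\log\beta)\Big\}\ \mathcal R_{\rm ne}.$$

(b) *For every $\delta\in(0,1)$ there is a finitely supported invariant prior with*

$$\mathcal R^G_{\rm ne}\ \ge\ (1-\delta)\,\Lambda\,\mathcal R_{\rm cvx}>0 .$$

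The upper bound compares the smallest class with the largest, and the lower bound makes the opposite comparison. Both therefore apply to the worst-case ratio within either row of the table. We draw three conclusions.

(I) Let $A$ be a periodic convolution whose transfer function $\hat k$ has no zeros, and let $G$ be generated by shifts and quarter turns. Shifts and the half turn fix $M$, so $\tau\le2$. Writing $\xi^\perp$ for the frequency $\xi$ after a quarter turn, we have

$$\kappa=\beta=\max_\xi\frac{|\hat k(\xi^\perp)|^2}{|\hat k(\xi)|^2},\qquad
\frac{\kappa+1}{2}\ \le\ \sup_{\text{priors}}\frac{\mathcal R^G_{\rm ne}}{\mathcal R_{\rm ne}}\ \le\ 8(\kappa+3).$$

The same bounds hold for convex regularizers. The price is thus set by the anisotropy of the blur and not by its condition number. The competitor in part (b) is $R_M$, which is shift invariant here, so the whole loss is due to rotations.

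(II) The second bound in (a) does not involve the size of the group. For commuting orientations it is $O(\kappa(1+\log\kappa))$, however large the equivariant number is. By (I), it cannot be improved as a function of $\beta$ by more than the logarithm.

(III) The loss can be avoided while keeping a symmetry. By Lemma 1, the modules $\mathcal P(\,\cdot\,;M)=\operatorname{prox}_{\eta R_M}$ satisfy

$$\mathcal P(gx;\,gMg^T)=g\,\mathcal P(x;M),$$

and each has risk at most $4\mathcal R_{\rm ne}$. What causes the loss is equivariance in the image alone, which hides the orientation of the degradation from the module.

## 4 Application to Blind Image Super-Resolution

We now turn to the degradation model of [1, Section 4.1], which is not injective, and to the mean squared image error that determines PSNR. Images lie on the periodic grid $\mathbb Z_d^2$, the scale factor $s$ divides $d$, and

$$Ax=\sigma^{-1}(x\otimes k)\downarrow_s$$

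for a real kernel $k$. Let $A'=Ag_0$, where $g_0$ is a quarter turn. Up to a reordering of the measurements, $A'$ is the same model with a rotated kernel.

Fixed points of (1) need not be unique here. We allow any measurable choice $\hat x$ of them and write ${\rm MSE}=\mathbb E|\hat x(Y)-X|^2$. Put

$$m(\xi)=\frac{|\hat k(\xi)|^2}{s^2\sigma^2},\qquad \bar m(\xi)=\sum_{\omega\in\frac{2\pi}{s}\mathbb Z_s^2}m(\xi+\omega).$$

We identify the frequencies $\xi$ and $-\xi$. Let $\Omega$ be a nonempty set of grid frequencies with $0<|\xi|_\infty<\pi/s$ and $m(\xi)>0$, closed under $\xi\mapsto\xi^\perp$. Let $\mathcal V_\xi$ be the plane of real sinusoids of frequency $\xi$. Consider the sparse texture

$$X=L\sum_{\xi\in\Omega}b_\xi u_\xi ,\tag{3}$$

where $b_\xi$ is Bernoulli with parameter $\varepsilon$, $u_\xi$ is uniform on the unit circle of $\mathcal V_\xi$, and all these variables are independent. This prior is invariant under shifts and quarter turns.

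**Theorem 2.** *Fix $\delta\in(0,1)$. For all sufficiently small $\varepsilon$, and then all sufficiently large $L$, the following hold for the prior (3).*

(a) *For each of $A$ and $A'$, some shift invariant convex regularizer has*

$${\rm MSE}\le(1+\delta)\,2\varepsilon\log(1/\varepsilon)\sum_{\xi\in\Omega}\frac1{m(\xi)} .$$

(b) *Every module used with both $A$ and $A'$ has*

$$\frac{{\rm MSE}(A)+{\rm MSE}(A')}{2}\ge(1-\delta)\,2\varepsilon\log(1/\varepsilon)\sum_{\xi\in\Omega}\frac{m(\xi^\perp)}{m(\xi)\,\bar m(\xi)} .$$

*If the module commutes with quarter turns, the same bound holds for ${\rm MSE}(A)$ itself.*

*The threshold for $\varepsilon$ depends only on $\delta$ and on positive lower and upper bounds for $m$ and $\bar m$ on $\Omega$.*

The last sentence means that a fixed fraction of the frequencies may be active as the image grows. The gap is therefore not confined to rare images.

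As an illustration, take $d=64$, $s=2$ and $|\hat k(\xi)|^2=\exp(-0.8^2\xi_1^2-1.6^2\xi_2^2)$ on $[-\pi,\pi]^2$. These are test widths from [1], read as standard deviations. Let $\Omega=\{\xi,\xi^\perp\}$ with $\xi=(0,15\pi/32)$. Then $m(\xi^\perp)/m(\xi)\approx64$ and $m(\xi)/\bar m(\xi)\approx0.83$. The two sums in Theorem 2 differ by a factor above 50, or about 17 dB.

Part (b) also shows that dropping equivariance is not enough when one module serves kernels of random orientation. The module must know the kernel. Blind unfolding methods already estimate it, so it can be supplied as in conclusion (III).

## 5 Conclusion

Symmetry of the image distribution does not make an equivariant proximal operator optimal. For a fixed number of orientations, the worst-case loss has the order of the anisotropy of the degradation. Without any restriction on the group, we have determined its worst-case growth in $\beta$ up to a logarithm.

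The results concern nonexpansive modules at the fixed point, with the prior known. They do not cover finitely many untied stages or expansive networks, and they do not measure the benefit of weight sharing with limited training data. The lower bounds use synthetic priors, and no experiments were run. They therefore do not conflict with the empirical gains in [1].

Two questions remain open. We do not know whether the logarithm in Theorem 1(a) is necessary. Also, that bound transfers to mean squared image error only with an extra factor equal to the condition number of $M$, and we do not know whether this factor can be removed.

## Supplementary Material

### A. Basic Properties of Fixed Points

A fixed point of (1) satisfies $\hat x=\mathcal P(\hat x+\eta\nu)$, where $\nu=A^T(y-A\hat x)$. Take two fixed points of the same module, possibly with different data and different operators, and let $\Delta$ denote differences between them. Nonexpansiveness gives $|\Delta\hat x|\le|\Delta\hat x+\eta\Delta\nu|$, that is,

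$$\langle\Delta\hat x,\Delta\nu\rangle\ge-\tfrac\eta2|\Delta\nu|^2.\tag{4}$$

For one injective operator, let $V(y)=y-A\hat x(y)$. Then $\Delta\nu=A^T\Delta V$, so

$$\langle\Delta V,\Delta y\rangle=|\Delta V|^2+\langle\Delta\nu,\Delta\hat x\rangle\ge\big(1-\tfrac\eta2\|A\|^2\big)|\Delta V|^2 .$$

Thus $V$ is monotone and Lipschitz.

The risk depends on $A$ only through $M$, because $A^TY$ has conditional law $N(MX,M)$. Taking $A=M^{1/2}$, the risk of the module is therefore

$$\mathbb E|V(M^{1/2}X+W)-W|^2.\tag{5}$$

Finally, suppose that $\mathcal P$ commutes with $g$. Substitution in (1) shows that $g^{-1}\hat x(y)$ is a fixed point for the operator $Ag$ and the data $y$. We call this the *conjugate estimate*.

### B. Proof of Lemma 1

We use the following published facts. Let a probability measure on $\mathbb R^n$ have finite second moment and a smooth positive density $e^{-U}$ with $\nabla^2U\preceq I$. Then:

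- There is a unique gradient $T$ of a convex function transporting it to $N(0,I)$ [19].
- The map $T$ is 1-Lipschitz ([20]; see [21, Theorem 1] for this form).
- The map $T$ is a smooth diffeomorphism of $\mathbb R^n$ [22, Corollary 5].

For invertible $S$, replace $(X,M)$ by $(SX,S^{-T}MS^{-1})$. This replaces $\phi_M$ and $R_M$ by their compositions with $S^{-1}$, and it leaves risks and mutual information unchanged. Taking $S=g$ proves the symmetry in (a). Taking $S=M^{1/2}$ reduces everything else to $M=I$. Write $Y=X+W$, $T=T_I$, $\phi=\phi_I$ and $r=r(I)$.

(a) The density of $Y$ has $\nabla^2U(y)=I-\operatorname{Cov}(X\mid Y=y)\preceq I$. Hence the facts above apply, and $0\prec\nabla T\preceq I$.

The function $\psi=\frac12|\cdot|^2-\phi$ is convex with a 1-Lipschitz gradient, so its conjugate $\psi^*$ is 1-strongly convex. Therefore $R_I=\psi^*-\frac12|\cdot|^2$ is closed, proper and convex. Its proximal operator is $(\partial\psi^*)^{-1}=\nabla\psi=I-T$.

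(b) The estimation error is $W-T(Y)$. Both terms are standard Gaussian, so Gaussian integration by parts gives

$$r=2n-2\,\mathbb E\langle W,T(Y)\rangle=2\,\mathbb E\operatorname{tr}(I-\nabla T(Y)).$$

Let $h$ denote differential entropy. It is finite for $Y$, which has a bounded density and finite second moment. A change of variables gives $h(W)=h(Y)+\mathbb E\log\det\nabla T(Y)$, and $\mathcal I(I)=h(Y)-h(W)$. The last assertion follows from $1-t\le-\log t$.

(c) Put $F=V\circ T^{-1}$ and $Z=T(Y)\sim N(0,I)$. The map $F$ is locally Lipschitz, and $F(Z)$ is square integrable. Almost surely,

$$\operatorname{div}F(Z)=\operatorname{tr}\big(\nabla V(Y)\,\nabla T(Y)^{-1}\big)\ge\operatorname{tr}\nabla V(Y)\ge0,$$

because $(\nabla T)^{-1}-I$ and $\nabla V+\nabla V^T$ are symmetric and positive semidefinite. Integrate by parts against smooth cutoffs tending to 1 and apply Fatou's lemma. This gives $\mathbb E\langle Z,F(Z)\rangle\ge\mathbb E\operatorname{div}F(Z)$. Hence

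$$\mathbb E\langle T(Y),V(Y)\rangle\ge\mathbb E\operatorname{tr}\nabla V(Y)=\mathbb E\langle W,V(Y)\rangle .$$

It follows that

$$\mathbb E\langle W-T(Y),\,W-V(Y)\rangle\ge\mathbb E\langle W-T(Y),W\rangle=r/2.$$

The Cauchy–Schwarz inequality gives $\mathbb E|W-V(Y)|^2\ge r/4$. Together with (5), this proves (c). ∎

### C. Proof of Lemma 2

By a change of variables we may assume $B=I$. Write $r=r(I)$ and $T=T_I$. Take $z\sim N(0,M)$ and $z'\sim N(0,c^2I-M)$, with $X,z,z'$ independent. Then $Z=(z+z')/c$ is standard Gaussian.

Let $X+e$ be the estimate from the data $Y_M=X+M^{-1}z$ with regularizer $cR_I$. Let $X+\bar e$ be the estimate from the data $Y_I=X+Z$ with regularizer $R_I$. Both errors are square integrable, since the estimates are Lipschitz in the data. The optimality conditions are

$$z-Me\in c\,\partial R_I(X+e),\qquad Z-\bar e\in\partial R_I(X+\bar e).$$

Monotonicity of $\partial R_I$ gives $\langle e-\bar e,\,-z'-Me+c\bar e\rangle\ge0$, or

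$$|e|_M^2+c|\bar e|^2\le\langle e,(M+cI)\bar e\rangle-\langle e,z'\rangle+\langle\bar e,z'\rangle .$$

We have $\mathbb E|\bar e|^2=r$. Also $\mathbb E\langle e,z'\rangle=0$ by independence. Integration by parts in $z'$ and Lemma 1(b) give

$$\mathbb E\langle\bar e,z'\rangle=\tfrac1c\,\mathbb E\operatorname{tr}\big((c^2I-M)(I-\nabla T(Y_I))\big)\le\tfrac c2\,r .$$

Therefore

$$\mathbb E|e|_M^2+\tfrac c2r\le\tfrac12\mathbb E|e|_M^2+\tfrac12\mathbb E|(M+cI)\bar e|^2_{M^{-1}} .$$

The last expectation is at most $r\max_{\alpha\le\mu\le c^2}(\mu+c)^2/\mu$. Rearranging proves the lemma. ∎

### D. Proof of Lemma 3

We add the transport maps of the two problems and bound the entropy of the sum. This follows the pattern of transport proofs of the Brunn–Minkowski and entropy power inequalities [23], [24]. The logarithm comes from a determinant inequality.

**Lemma 4.** *Let $H,C,B$ be symmetric, with $0\preceq H\preceq I$, $0\prec C\preceq B$ and $\beta^{-1}I\preceq B\preceq I$. Let $\theta>0$ and $c_\theta=(\log2)/(1+\theta)$. Then*

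$$\log\frac{\det(H+\theta C)}{\det(I+\theta B)}\ge\log\det(B^{-1}C)+c_\theta\operatorname{tr}(I-B^{-1}C)-\Big(c_\theta+\log\big(1+\tfrac\beta\theta\big)\Big)\operatorname{tr}(I-H).$$

*Proof.* The left side is concave in $H$ and the right side is affine in $H$. Since $H$ is a convex combination of orthogonal projections, we may assume $H=OO^T$, where $O$ has $n-j$ orthonormal columns. Then $\operatorname{tr}(I-H)=j$.

By Sylvester's determinant identity, the left side minus $\log\det(B^{-1}C)$ equals

$$j\log\theta+\log\det(\theta I+O^TC^{-1}O)-\log\det(\theta I+B^{-1}).$$

Put $F=B^{-1/2}O$ and $S=\theta I+F^TF$. Fischer's inequality gives $\det(\theta I+B^{-1})\le(\theta+\beta)^j\det S$. It therefore suffices to show

$$\log\frac{\det(\theta I+O^TC^{-1}O)}{\det S}\ge c_\theta(\operatorname{tr}D-j),\qquad D=I-B^{-1/2}CB^{-1/2}.\tag{6}$$

We have $0\preceq D\prec I$ and $(I-D)^{-1}\succeq I+D$. Hence $\theta I+O^TC^{-1}O\succeq S+F^TDF$.

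The matrix $S^{-1/2}F^TDFS^{-1/2}$ lies between $0$ and $I$, and $\log(1+t)\ge t\log2$ on $[0,1]$. So the left side of (6) is at least $(\log 2)\operatorname{tr}(S^{-1}F^TDF)$.

Since $F^TF\succeq I$, we have $S\preceq(1+\theta)F^TF$. The last quantity is thus at least $c_\theta\operatorname{tr}(QD)$, where $Q=F(F^TF)^{-1}F^T$ is an orthogonal projection of rank $n-j$. Finally, $\operatorname{tr}(QD)\ge\operatorname{tr}D-j$. ∎

To prove Lemma 3, change variables so that $M=I$. Then $\beta^{-1}I\preceq B\preceq I$. Write $Y=X+W$ and $Y_B=Y+\zeta$, where $\zeta\sim N(0,B^{-1}-I)$ is independent of $(X,W)$. Define

$$\tilde T(y)=\mathbb E\,T_B(y+\zeta),\qquad H=\nabla T_I(Y),\qquad C=\nabla\tilde T(Y)=\mathbb E[\nabla T_B(Y_B)\mid Y].$$

These matrices satisfy the hypotheses of Lemma 4. By Lemma 1(b),

$$\mathbb E\operatorname{tr}(I-H)=\tfrac12r(I),\qquad \mathbb E\operatorname{tr}(I-B^{-1}C)=\tfrac12r(B).\tag{7}$$

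Concavity of $\log\det$, Lemma 1(b) and the data processing inequality give

$$\mathbb E\log\det(B^{-1}C)\ge-\mathcal I(B)\ge-\mathcal I(I).\tag{8}$$

Set $K=I+\theta B$ and $U=K^{-1}\big(T_I(Y)+\theta\tilde T(Y)\big)$. Then $U=W-f$, where

$$f=K^{-1}\big[(W-T_I(Y))+\theta\,(BW-\tilde T(Y))\big].$$

The first difference has second moment $r(I)$. The second equals $B\,\mathbb E[e_B\mid X,W]$, where $e_B=W+\zeta-B^{-1}T_B(Y_B)$ is the estimation error for $B$. Since $B^2\preceq B$, its second moment is at most $r(B)$. As $K\succeq I$,

$$\mathbb E|f|^2\le2r(I)+2\theta^2r(B).$$

Integration by parts gives

$$\mathbb E\langle W,f\rangle=\mathbb E\operatorname{tr}\big(I-K^{-1}(H+\theta C)\big)\ge0,$$

because $H+\theta C\preceq K$. Therefore $\mathbb E|U|^2\le n+\mathbb E|f|^2$. Comparing with the standard Gaussian density, we obtain

$$h(U)\le h(W)+\tfrac12\mathbb E|f|^2 .$$

The map $T_I+\theta\tilde T$ is continuously differentiable with a positive definite Jacobian, so it is injective. A change of variables gives

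$$h(U)=h(W)+\mathcal I(I)+\mathbb E\log\frac{\det(H+\theta C)}{\det K}.$$

The last integrand is integrable, since it lies between $\log\det H-\log\det K$ and $0$. Combining the last two displays with the bound on $\mathbb E|f|^2$ yields

$$\mathcal I(I)+\mathbb E\log\frac{\det(H+\theta C)}{\det K}\le r(I)+\theta^2r(B).$$

Now apply Lemma 4, (7) and (8). The mutual information cancels, and we are left with

$$(c_\theta-2\theta^2)\,r(B)\le\big(2+c_\theta+\log(1+\beta/\theta)\big)\,r(I).$$

For $\theta=1/10$, the coefficient on the left exceeds $0.61$ and the one on the right is below $5.03+\log\beta$. This proves Lemma 3. ∎

### E. Proof of Theorem 1(a)

**The bound in terms of $\beta$.** Choose $B$ commuting with $G$ such that $B\preceq M\preceq\beta B$. The regularizer $\sqrt\beta\,R_B$ is convex and invariant. Apply Lemma 2 with $\alpha=1$ and $c=\sqrt\beta$, then Lemma 3, then Lemma 1(c):

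$$\mathcal R^G_{\rm cvx}\le(\beta+\sqrt\beta+1)\,r(B)\le3\beta(9+2\log\beta)\,r(M)\le12\beta(9+2\log\beta)\,\mathcal R_{\rm ne}.$$

**The bound in terms of $\tau$ and $\kappa$.** Choose $g_1,\dots,g_\tau$ representing the distinct orientations, and put $B=\sum_jM_{g_j}$. This matrix commutes with $G$. With $\tilde\kappa=1+(\tau-1)\kappa$, we have $B/\tilde\kappa\preceq M\preceq B$. Lemma 2 with $c=1$ gives

$$\mathcal R^G_{\rm cvx}\le(\tilde\kappa+2)\,r(B).$$

It remains to prove $r(B)\le4\tau\mathcal R_{\rm ne}$.

Take any module, with residual map $V$ as in (5). Let $O$ be the $\tau n\times n$ matrix with blocks $M^{1/2}g_jB^{-1/2}$, so that $O^TO=I$. Let $\bar V$ apply $V$ to each of the $\tau$ blocks of a vector. For an independent $\zeta\sim N(0,I-OO^T)$, define

$$V_B(y)=\mathbb E\,O^T\bar V(Oy+\zeta).$$

This map is Lipschitz and monotone.

At $y=B^{1/2}X+W$, the vector $Oy+\zeta$ has blocks $M^{1/2}g_jX+\bar W_j$. Here $\bar W=OW+\zeta$ is standard Gaussian and $O^T\bar W=W$. Jensen's inequality gives

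$$\mathbb E|V_B(B^{1/2}X+W)-W|^2\le\sum_{j=1}^\tau\mathbb E|V(M^{1/2}g_jX+\bar W_j)-\bar W_j|^2 .$$

Since $g_jX$ has the law of $X$, each summand is the risk of the module. Lemma 1(c), applied to $B$, completes the proof. ∎

### F. Proofs of the Lower Bounds

The next lemma shows that suppressing noise under one orientation forces a bias under another.

**Lemma 5.** *Let one module be used with operators $A_1,A_2$, each equal to $A$ composed with an orthogonal map. Let $(x,u)$ be random, with $|u|=1$ and $|A_1u|=a$ for a constant $a>0$. Let $w_1,w_2$ be standard Gaussian, with $(x,u),w_1,w_2$ independent.*

*Let $e_1$ be the estimation error from the data $A_1x+w_1$, and let $e_2$ be the error from $A_2(x+Lu)+w_2$. Assume both are square integrable. For $\lambda>0$ and $q=\mathbb P(N(0,1)>\lambda)$,*

$$\sqrt{\mathbb E\langle A_2^TA_2u,e_2\rangle^2}\ \ge\ a\lambda-\sqrt{\frac{\mathbb E\langle A_1^TA_1u,e_1\rangle^2}{q}}-\frac{C_A}{qL}\big(1+\mathbb E|e_1|^2+\mathbb E|e_2|^2\big),$$

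*where $C_A$ depends only on $A$.*

*Proof.* In (4) we have $\nu_i=A_i^T(w_i-A_ie_i)$, $\Delta\hat x=Lu+e_2-e_1$ and $\eta/2<\|A\|^{-2}$. Hence, for a constant $C$ depending only on $\|A\|$,

$$\langle u,\nu_2\rangle\ge\langle u,\nu_1\rangle-\frac CL\big(|e_1|^2+|e_2|^2+|w_1|^2+|w_2|^2\big).$$

The event $\mathcal E=\{\langle A_1u,w_1\rangle>a\lambda\}$ has probability $q$ and is independent of $(x,u,w_2)$. Therefore

$$\mathbb E\big[1_{\mathcal E}\langle u,\nu_2\rangle\big]=-q\,\mathbb E\langle A_2^TA_2u,e_2\rangle .$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\big[1_{\mathcal E}\langle u,\nu_1\rangle\big]\ge qa\lambda-\sqrt{q\,\mathbb E\langle A_1^TA_1u,e_1\rangle^2}.$$

Multiply the first inequality by $1_{\mathcal E}$, take expectations and divide by $q$. ∎

From now on put $\ell=\log(1/\varepsilon)$ and $\lambda=\sqrt{(2-\delta)\ell}$. The Gaussian tail estimate gives $q\ge\varepsilon^{1-\delta/4}$ for small $\varepsilon$. In particular, $\varepsilon\ell/q\to0$ as $\varepsilon\to0$.

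**Proof of Theorem 1(b).** Let $v$ attain the maximum defining $\Lambda$, and put $a=\max_g|Agv|$. Let $X=0$ with probability $1-\varepsilon$. Otherwise let $X=Lgv$, with $g$ uniform in $G$.

The Shannon entropy of $X$ is at most $\varepsilon(\ell+1+\log|G|)$. Lemma 1(b) therefore gives, for every $L$,

$$\mathcal R_{\rm cvx}\le2\varepsilon(\ell+1+\log|G|).\tag{9}$$

Also $\mathcal R_{\rm cvx}>0$, because it is at least the Bayes risk.

Consider an equivariant module whose risk is at most $2\Lambda\varepsilon\ell$. Let $r_0$ be its conditional risk at $X=0$. For $u$ in the orbit of $v$, let $r_u$ be its conditional risk at $X=Lu$. For $\varepsilon\le1/2$,

$$r_0\le4\Lambda\varepsilon\ell,\qquad r_u\le2\Lambda|G|\ell .$$

Since $A$ is injective, the conditional second moments of the errors are bounded independently of $L$ and of the module.

For each $u$, choose $g$ with $|Agu|=a$. Apply Lemma 5 with $x=0$, $A_2=A$ and $A_1=Ag$, using the conjugate estimate for $A_1$. Then $\mathbb E|A_1e_1|^2=r_0$, and the Cauchy–Schwarz inequality gives

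$$|Au|\sqrt{r_u}\ge a\big(\lambda-\sqrt{r_0/q}\big)-O(1/L).$$

Take $\varepsilon$ so small that $r_0/q\le1/4$ and $\lambda>1$. Then take $L$ so large that the last term is at most $a/2$. Both choices are uniform over the modules considered. We obtain $r_u\ge a^2(\lambda-1)^2/|Au|^2$.

Averaging over the orbit shows that the risk is at least $\varepsilon\Lambda(\lambda-1)^2$. Modules with risk above $2\Lambda\varepsilon\ell$ satisfy this bound as well. Its ratio to the right side of (9) tends to $(1-\delta/2)\Lambda$ as $\varepsilon\to0$, which proves the claim. ∎

**Proof of Theorem 2.** The frequencies $\pm\xi$, for $\xi\in\Omega$, are distinct modulo $2\pi/s$. The operator $A$ sends a Fourier mode of frequency $\xi$ to a multiple of the low-resolution mode of that frequency, on which $AA^T$ acts as the scalar $\bar m(\xi)$. Hence, for unit $u\in\mathcal V_\xi$,

$$|Au|^2=m(\xi),\qquad |A^TAu|^2=m(\xi)\,\bar m(\xi).$$

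The planes $A\mathcal V_\xi$ are mutually orthogonal, and so are the planes $A^TA\mathcal V_\xi$. The same statements hold for $A'$, with $\xi^\perp$ in place of $\xi$ in $m$ and $\bar m$.

(a) Put $\lambda_0=\sqrt{2\ell}$. Define $R(x)=\lambda_0\sum_\xi\sqrt{m(\xi)}\,|x_\xi|$ on $\bigoplus_\xi\mathcal V_\xi$, where $x_\xi$ is the component in $\mathcal V_\xi$, and set $R=+\infty$ elsewhere. This function is convex and shift invariant.

The problem separates over $\xi$. The vector $\sqrt{m(\xi)}\,\hat x_\xi$ is the radial soft thresholding of $\sqrt{m(\xi)}X_\xi+w$ at level $\lambda_0$, with $w\sim N(0,I_2)$. If $b_\xi=0$, its mean squared error is

$$\mathbb E(|w|-\lambda_0)_+^2=\int_0^\infty2t\,e^{-(\lambda_0+t)^2/2}\,dt\le2\varepsilon .$$

If $b_\xi=1$, it is at most $\mathbb E(|w|+\lambda_0)^2\le(\lambda_0+\sqrt2)^2$. Thus

$${\rm MSE}\le\varepsilon\big(2+(\lambda_0+\sqrt2)^2\big)\sum_\xi\frac1{m(\xi)},$$

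which proves (a) for $A$. The argument for $A'$ is identical.

(b) We may assume that the average of the two errors is at most the claimed bound, since otherwise there is nothing to prove. The conditional second moments used below are then bounded independently of $L$ and of the module.

Project the error under $A$ orthogonally onto $A^TA\mathcal V_\xi$. Let $E_\xi^0$ and $E_\xi^1$ be the second moments of this projection given $b_\xi=0$ and $b_\xi=1$. Define $E_\xi'^0$ and $E_\xi'^1$ in the same way for $A'$. By orthogonality,

$${\rm MSE}(A)+{\rm MSE}(A')\ge\sum_\xi\big[\varepsilon E_\xi^1+(1-\varepsilon)E_\xi'^0\big]+\sum_\xi\big[\varepsilon E_\xi'^1+(1-\varepsilon)E_\xi^0\big].\tag{10}$$

Fix $\xi$ and put $\gamma_\xi=m(\xi^\perp)/(m(\xi)\bar m(\xi))$. We claim that

$$\varepsilon E_\xi^1+(1-\varepsilon)E_\xi'^0\ge(1-\delta)\,2\varepsilon\ell\,\gamma_\xi .\tag{11}$$

If $E_\xi'^0\ge q$, this holds for small $\varepsilon$, because $\varepsilon\ell/q\to0$.

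Otherwise apply Lemma 5 with $A_1=A'$, $A_2=A$, $u=u_\xi$, and $x$ equal to the sum (3) without its $\xi$ term. For large $L$ it gives

$$\sqrt{m(\xi)\bar m(\xi)E_\xi^1}\ \ge\ \sqrt{m(\xi^\perp)}\,\Big(\lambda-\sqrt{\bar m(\xi^\perp)}-1\Big).$$

Since $\lambda^2=(2-\delta)\ell$, this implies (11) for small $\varepsilon$. In both cases the required smallness of $\varepsilon$ depends only on $\delta$ and on the bounds for $m$ and $\bar m$.

Exchanging $A$ and $A'$ bounds the terms of the second sum in (10), with $\gamma_{\xi^\perp}$ in place of $\gamma_\xi$. Since $\Omega$ is closed under quarter turns, summation proves the bound on the average.

If the module commutes with quarter turns, use the conjugate estimate for $A'$. Invariance of the prior then gives ${\rm MSE}(A')={\rm MSE}(A)$. ∎
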